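\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbbL}{\mathbb{L}}
\newcommand{\mbbM}{\mathbb{M}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbQ}{\mathbb{Q}}
\newcommand{\rng}{\mathrm{rng}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title[Attractive Markov logic networks]{A convergence law for attractive quantifier-free Markov logic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

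\begin{document}

\begin{abstract}
A quantifier-free Markov logic network (MLN) is \emph{attractive} if its potentials are supermodular. This holds for all nonnegative weights if, for example, each soft constraint is a conjunction of atoms, a conjunction of negated atoms, or an implication or equivalence between two atoms. We describe the domain size asymptotics of all attractive quantifier-free MLNs with fixed weights, over every finite relational language and with any number of variables.

On a domain of size $n$, such an MLN is within total variation distance $e^{-\delta n}$ of an acyclic, local sampling process which uses finitely many hidden relations and does not depend on $n$. It follows that the probability of every first-order query converges exponentially fast, that the probabilities of all events transfer between large domains, and that the MLN is asymptotically a finite mixture of lifted Bayesian networks with hidden relations.

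Supermodularity is the exact borderline in the following sense. The MLNs built from literals and a given set of Boolean connectives (allowing truth constants and vacuous variables) all obey the first-order convergence law if and only if every connective in the set is supermodular.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Relational models and domain size}

In statistical relational AI, uncertain knowledge about objects and their relations is described by a finite template. For each $n$ the template yields a probability distribution on the set $\mbW_n$ of possible worlds with domain $[n] := \{1, \ldots, n\}$. Templates are often fitted on one domain and used on a larger one, so it matters whether the probability of a query settles down as $n$ grows. If it does for every first-order sentence, the template is said to obey the \emph{convergence law}.

For directed templates, such as lifted Bayesian networks, there are convergence laws that hold for arbitrary languages \cite{CM, Jae, Kop20, Wei}. Their proofs follow the acyclic order in which the relations are sampled. Undirected templates have no such order. Koponen \cite{Kop} draws attention to the lack of comparable theorems for them, and regards a general theory of their asymptotics as distant.

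\subsection{Markov logic networks}

A \emph{Markov logic network} (MLN) \cite{RD} is a finite set $\mbbM$ of pairs $(\varphi(\bar{x}), w)$, where the \emph{soft constraint} $\varphi(\bar{x})$ is a first-order formula and the \emph{weight} $w$ is a nonnegative real. Let $\varphi(\mcA)$ be the set of tuples that satisfy $\varphi$ in $\mcA$. The distribution $\mbbP_n^\mbbM$ gives $\mcA \in \mbW_n$ a probability proportional to
\[
\mu_n^\mbbM(\mcA) := \prod_{(\varphi, w) \in \mbbM} 2^{w|\varphi(\mcA)|}.
\]
Throughout this article the soft constraints are quantifier-free and the weights do not depend on $n$.

A main reason for using undirected models is mutual reinforcement: my having the flu makes it more likely that you have it, and conversely. The usual mathematical form of such positive feedback is supermodularity \cite{FKG}. Graphical models with this property are called attractive, ferromagnetic or associative \cite{TCK}. They are the subject of this study.

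\subsection{Contributions}

Theorem~\ref{structure} is the main result. It says that every attractive quantifier-free MLN is exponentially close, in total variation, to a \emph{local model}. A local model first chooses one of finitely many phases, then the state of each element, then the state of each pair, and so on. It may use hidden relations, and its parameters do not depend on $n$. The theorem has no restriction on the arities or on the number of variables, and no genericity assumption on the weights.

For attractive quantifier-free MLNs this answers three questions raised in \cite{Kop}.
\begin{enumerate}
\item \emph{Do probabilities converge?} They do, exponentially fast, for all first-order queries. Moreover, for large $m$ and all $n \geq m$, the distribution on $[m]$ is almost the marginal of the distribution on $[n]$ (Theorem~\ref{convergence}).
\item \emph{Do the weights matter in the limit?} For fixed supermodular soft constraints, the weight space splits into finitely many cells. On each cell the limit probability of a sentence is constant, and that of a grounded formula is a rational function of the numbers $2^w$ (Theorem~\ref{weights}).
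\item \emph{How do MLNs compare with lifted Bayesian networks?} Asymptotically, they are finite mixtures of quantifier-free lifted Bayesian networks with hidden relations (Theorem~\ref{LBN}).
\end{enumerate}
Theorem~\ref{dichotomy} is a converse at the level of connectives. Any connective that is not supermodular, together with literals, truth constants and vacuous variables, can make the probability of a ground atom oscillate.

Constraints such as transitivity or a bound on degrees are not supermodular, and our positive results do not apply to them.

\subsection{Related work and discussion}

Limits of particular ground atoms in particular MLNs were found by Poole et al.\ \cite{Poole} and Mittal et al.\ \cite{Mittal}. Koponen \cite{Kop} locates the likely proportions of coloured elements for quantifier-free MLNs with one unary symbol. She also shows that quantifier-free MLNs and lifted Bayesian networks over the same language are incomparable, if the language has a unary symbol. The MLN used for that separation is attractive.

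The closest results are due to Tousinejad and Koponen. In \cite{TK1} they decide when the convergence law holds if the soft constraints are Boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$, and find that it can fail. In \cite{TK2} they prove a 0-1 law for graphs in which cliques are penalized, a model which is not attractive. Both studies fix the language. We know of no earlier convergence law for a class of MLNs with arbitrary arities and arbitrarily many interacting variables.

Local models are \emph{projective} in the sense of Jaeger and Schulte, and are finite-state cases of their representation of projective families \cite{JS}. Malhotra and Serafini \cite{MS} identify the exactly projective two-variable MLNs as block models. Weitk\"amper \cite{Wei} shows that probabilistic logic programs are asymptotically projective. Theorem~\ref{structure} is an undirected counterpart of the last result.

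Our tools are classical: the four functions theorem \cite{AD}, the description of sublattices by implications \cite{Bir}, Finner's inequality \cite{Fin} and extension axioms \cite{Fag}. Bounding a partition function by a product of local ones is in the spirit of Kahn's entropy method \cite{Kahn}. The step that appears to be new is the elimination of one arity at a time with a minimal set of hidden relations. The borderline of Theorem~\ref{dichotomy} is familiar from the complexity of maximum constraint satisfaction \cite{CCJK, Cre}.

\subsection{Notation and terminology}

As in \cite{Kop}, a \emph{language} $\sigma$ is a finite set of relation symbols of positive arity. Some of them may be declared irreflexive and symmetric. Formulas may use equality, and $\mbW_n$ is the set of $\sigma$-structures on $[n]$. The set of entries of a tuple $\bar{a}$ is $\rng(\bar{a})$, and $\mcA|X$ is the substructure induced on $X$. A $K$-set is a set with $K$ elements.

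Truth assignments, and hence structures on a common domain, are ordered pointwise, with meet $\wedge$ and join $\vee$. A real function $f$ is \emph{supermodular} if
\[
f(A) + f(B) \leq f(A \vee B) + f(A \wedge B) \quad \text{for all } A, B.
\]
A nonnegative function $F$ is \emph{log-supermodular} if $F(A)F(B) \leq F(A \vee B)F(A \wedge B)$ for all $A, B$. A function of structures on $[i]$ that is invariant under permutations is also applied to structures on other $i$-sets.

We write $\dtv(\mbbP, \mbbQ)$ for the maximum of $|\mbbP(\mathbf{X}) - \mbbQ(\mathbf{X})|$ over all events $\mathbf{X}$. A quantity is \emph{exponentially small} if, for some $\delta > 0$, its absolute value is at most $e^{-\delta n}$ for all large $n$. Two sequences of distributions are \emph{exponentially close} if their distance $\dtv$ is exponentially small.

\section{Attractive Markov logic networks versus local models}

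Let $\mbbM$ be a quantifier-free MLN over $\sigma$. We group the groundings of its soft constraints by the set of elements that they use. For $i \geq 1$ and $\mcA \in \mbW_i$, the \emph{potential} $f_i$ is
\[
f_i(\mcA) := \ln 2 \sum_{(\varphi, w) \in \mbbM} w \cdot \big|\{\bar{a} \in \varphi(\mcA) : \rng(\bar{a}) = [i]\}\big|.
\]
It vanishes if $i$ exceeds the number of variables of every soft constraint, and
\begin{equation}\label{potentials}
\ln \mu_n^\mbbM(\mcA) = \sum_{\emptyset \neq X \subseteq [n]} f_{|X|}(\mcA|X).
\end{equation}

\begin{defin}
The MLN $\mbbM$ is \emph{attractive} if every $f_i$ is supermodular on $\mbW_i$. A quantifier-free formula $\varphi(\bar{x})$ is \emph{supermodular} if, for all $n$ and $\bar{a}$, the truth value of $\varphi(\bar{a})$ is a supermodular function on $\mbW_n$.
\end{defin}

If all soft constraints are supermodular, then $\mbbM$ is attractive whatever its weights are.

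\begin{exam}
Let $\alpha_1, \ldots, \alpha_r, \beta_1, \ldots, \beta_s$ be atomic formulas with arbitrary variables. Then
\[
(\alpha_1 \wedge \dots \wedge \alpha_r) \ \vee \ (\neg\beta_1 \wedge \dots \wedge \neg\beta_s)
\]
is supermodular, and so is each disjunct alone. The reason is that the models of the first disjunct are closed upwards and under meets, while those of the second are closed downwards and under joins. Special cases are literals, $\beta \to \alpha$ and $\alpha \leftrightarrow \beta$. Supermodular formulas can also be combined by case distinctions on equalities between variables.
\end{exam}

It is convenient to use only tuples without repetitions, and to allow arity $0$. A \emph{signature} $\tau$ is a finite set of symbols with arities $\geq 0$. An \emph{atom} on a set $D$ is an expression $P(\bar{a})$, where $P \in \tau$ and $\bar{a}$ is a tuple of distinct elements of $D$. Its \emph{support} is $\rng(\bar{a})$. A \emph{configuration} on $D$ is a truth assignment to the atoms on $D$. Every restriction $A|X$ of a configuration includes the atoms of arity $0$.

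We regard $\sigma$-structures as configurations for a signature $\hat{\sigma}$. It has one symbol for each $R \in \sigma$ and each pattern of equalities among the arguments of $R$. If $R$ is irreflexive and symmetric, only the pattern without equalities is used.

\begin{defin}\label{local model}
A \emph{local model} $\mbbL$ consists of a signature $\tau$, with arities at most some $k$, and maps $\kappa_0, \ldots, \kappa_k$. The map $\kappa_i$ takes a configuration $B$ on $[i]$ of the symbols of arity less than $i$. It returns a distribution $\kappa_i(B)$ on the truth assignments to the atoms with support $[i]$, and it commutes with permutations of $[i]$.

A random configuration on $[n]$ is generated in rounds $i = 0, \ldots, k$. In round $i$, independently for every $i$-set $X$, the atoms with support $X$ are sampled by applying $\kappa_i$ to what has already been generated on $X$. The outcomes of round $0$ that have positive probability are the \emph{phases}.

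Suppose that $\hat{\sigma} \subseteq \tau$ and that the $\hat{\sigma}$-part of the result is always a $\sigma$-structure. Then $\mbbL$ is a local model \emph{over $\sigma$}, the other symbols are \emph{hidden}, and $\mbbP_n^\mbbL$ is the resulting distribution on $\mbW_n$.
\end{defin}

\begin{theor}\label{structure}
For every attractive quantifier-free MLN $\mbbM$ over a language $\sigma$ there are a local model $\mbbL$ over $\sigma$ and $\delta > 0$ such that
\[
\dtv\big(\mbbP_n^\mbbM, \mbbP_n^\mbbL\big) \leq e^{-\delta n} \quad \text{for all sufficiently large } n.
\]
Moreover, all phases of $\mbbL$ are equally likely, and every $\kappa_i(B)$ has a least element among its outcomes of positive probability.
\end{theor}

The proof is in Appendix~\ref{main proof}. Its idea is as follows. A potential on $(j+1)$-sets outweighs the entropy of relations of arity at most $j$, so it acts almost as a hard constraint. By supermodularity this constraint is a set of implications between atoms. We route the implications through hidden relations of smaller arity. The atoms of arity $j$ with different supports then become conditionally independent, and summing them out gives a new supermodular potential on $j$-sets.

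The difficulty is that a world need not determine its hidden relations. It is then counted several times, which distorts the distribution. We show that this does not happen if as few hidden relations as possible are used. They cannot be avoided altogether.

\begin{exam}\label{hidden}
Let $\mbbM = \{(R(x,y) \to S(y,z), w)\}$ with $w > 0$. The atoms $R(\cdot, b)$ and $S(b, \cdot)$ form independent blocks as $b$ varies. A block with $p$ true $R$-atoms and $q$ false $S$-atoms has weight proportional to $2^{-wpq}$.

The blocks with $pq = 0$ have total weight $2^{n+1} - 1$, and those with $pq > 2n/w$ have total weight at most $1$. In the others $1 \leq \min(p,q) \leq \sqrt{2n/w}$, so their total weight is at most $2^{o(n)}(1 + 2^{-w})^n$.

Up to an exponentially small error, each $b$ therefore tosses a hidden fair coin. On heads, all $S(b, \cdot)$ are true and the $R(\cdot, b)$ are uniformly random. On tails, all $R(\cdot, b)$ are false and the $S(b, \cdot)$ are uniformly random. The coin is defined by $\exists x R(x,y)$, but by no quantifier-free formula.
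\end{exam}

\begin{rem}\label{guards}
Call $R$ a \emph{guard} if every atomic formula with symbol $R$ contains all variables of the soft constraint in which it occurs. A ground atom of a guard occurs only in the term of \eqref{potentials} that belongs to its support. Any set of guards can thus be summed out term by term.

It is enough that the potentials obtained in this way are supermodular. Indeed, Proposition~\ref{induction} applies to them, and the guard atoms with support $X$ can be sampled directly after the other atoms with support $X$. This gives an exponentially close local model with equally likely phases, so Theorem~\ref{convergence} below holds as well.
\end{rem}

\begin{exam}
Consider the smokers and friends MLN \cite[Example~1.1]{Kop}, with a weight on smoking added:
\[
\big\{\big(F(x,y) \to (S(x) \leftrightarrow S(y)), w\big), \ \big(S(x) \to C(x), v\big), \ \big(S(x), u\big)\big\}, \quad w > 0.
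\]
Summing out the guard $F(a,b)$ gives $2^{w+1}$ if $S(a)$ and $S(b)$ agree and $2^w + 1$ otherwise, so Remark~\ref{guards} applies. In the limit $S$ is constant. If $2^u(2^v + 1) > 2^{v+1}$, then everybody smokes and $C(a)$ has probability $2^v/(2^v + 1)$. Under the reverse strict inequality, nobody smokes and $C(a)$ has probability $1/2$. In case of equality both phases occur.
\end{exam}

\section{Convergence, knowledge transfer and the influence of the weights}

\begin{theor}\label{convergence}
Let $\mbbM$ be an attractive quantifier-free MLN.
\begin{enumerate}
\item[(a)] For every first-order formula $\varphi(\bar{x})$ and tuple $\bar{a}$ of positive integers, $\mbbP_n^\mbbM(\varphi(\bar{a}))$ converges, and its distance from the limit is exponentially small.
\item[(b)] There is an integer $s \geq 1$ such that the limit probability of every sentence is a multiple of $1/s$.
\item[(c)] There is $\delta > 0$ such that for all large $m$, all $n \geq m$ and all $\mathbf{X} \subseteq \mbW_m$,
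\[
\Big|\mbbP_n^\mbbM\big(\{\mcA : \mcA|[m] \in \mathbf{X}\}\big) - \mbbP_m^\mbbM(\mathbf{X})\Big| \leq 2e^{-\delta m}.
\]
\end{enumerate}
\end{theor}

\begin{proof}
Take $\mbbL$ from Theorem~\ref{structure}. Running $\mbbL$ on $[n]$ and restricting to $[m]$ is the same as running it on $[m]$. This gives (c) by the triangle inequality.

Let $r$ be the number of variables, free or bound, in $\varphi$. Call a configuration $C$ on $[n]$, hidden symbols included, \emph{good} if it has positive probability and the following holds. Whenever $|Y| < r$, every extension of $C|Y$ by one new element that has positive probability is realized by some element of $[n] \setminus Y$.

Given $C|Y$, the extensions $C|(Y \cup \{b\})$ for $b \notin Y$ are independent and identically distributed. So there is $c > 0$ such that $C$ fails to be good with probability $O(n^r(1-c)^{n-r})$.

Consider two good configurations with the same phase, possibly on different domains. A partial isomorphism between them with fewer than $r$ elements in its domain can be extended to any further element on either side. By induction on formulas, the truth of $\varphi(\bar{a})$ in a good $C$ depends only on $C|\rng(\bar{a})$. The distribution of this restriction does not depend on $n$, which proves (a). For a sentence the restriction is just the phase, so (b) holds with $s$ the number of phases.
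\end{proof}

\begin{theor}\label{weights}
Fix supermodular quantifier-free formulas $\varphi_1, \ldots, \varphi_t$. Give them weights $w_1, \ldots, w_t \geq 0$ and let $\lambda_i := 2^{w_i}$. There is a partition of $[1, \infty)^t$ into finitely many semialgebraic sets such that, for $(\lambda_1, \ldots, \lambda_t)$ in any one of them,
\begin{enumerate}
\item[(a)] the limit probability of each first-order sentence is constant, and
\item[(b)] the limit probability of each grounded first-order formula is a rational function of $\lambda_1, \ldots, \lambda_t$.
\end{enumerate}
If the $\lambda_i$ are rational, the limits can be computed from them, the soft constraints and the query.
\end{theor}

\begin{proof}
Appendix~\ref{main proof} constructs $\mbbL$ in a bounded number of steps, each with finitely many possible outcomes $(\mcJ, \mcT')$. Fix a convention for choosing $\mcJ$ among the minimal candidates. The outcome of a step is then determined by the previous outcomes and by comparisons among finitely many numbers $F_\mcJ(B)$ and $F^*(B)$. These are polynomials in the $\lambda_i$ with nonnegative integer coefficients. Partition $[1, \infty)^t$ by the signs of the differences of all polynomials that can arise.

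On one cell, the signature and phases of $\mbbL$ are fixed. Each probability in $\kappa_i(B)$ is a rational function which is either identically zero or everywhere positive on the cell. In the proof of Theorem~\ref{convergence}, the set of restrictions $C|\rng(\bar{a})$ that make $\varphi(\bar{a})$ true depends only on which configurations have positive probability. It is found by recursion on $\varphi$: an existential quantifier ranges over the old elements and the one-element extensions of positive probability. All claims follow.
\end{proof}

\section{Attractive MLNs versus lifted Bayesian networks}

A \emph{lifted Bayesian network} (LBN) \cite[Section~3]{Kop} samples its relations along a directed acyclic graph. Given the parent relations of $R$, the atoms $R(\bar{a})$ are independent, with probabilities that are invariant under isomorphism. Call the LBN \emph{quantifier-free} if the probability of $R(\bar{a})$ depends only on the quantifier-free type of $\bar{a}$ in the parent relations.

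By \cite[Theorem~3.9]{Kop}, there is an attractive MLN which no LBN over the same language approximates. For attractive MLNs, phases and hidden relations are the only obstacles.

\begin{theor}\label{LBN}
Let $\mbbM$ be an attractive quantifier-free MLN over $\sigma$. There are finitely many quantifier-free LBNs, over languages containing $\sigma$, such that $\mbbP_n^\mbbM$ is exponentially close to the uniform mixture of their marginals on $\sigma$.
\end{theor}

\begin{proof}
Fix a phase of the model $\mbbL$ from Theorem~\ref{structure}. We simulate its rounds $i \geq 1$ exactly. The point to settle is that an LBN treats the enumerations of an $i$-set $X$ independently, whereas $\kappa_i$ makes one joint choice for $X$.

Let $o_B$ be the least outcome of $\kappa_i(B)$. The map $B \mapsto o_B$ commutes with permutations. Let $\eta_0 > 0$ be the minimum over $B$ of the probability of $o_B$.

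Add $T$ new symbols of arity $i$, sampled by fair coins. If one of them holds of exactly one enumeration of $X$, let the first such symbol select that enumeration. Nothing is selected with probability $\eta = (1 - i!\,2^{-i!})^T$, and we choose $T$ so that $\eta < \eta_0$.

If nothing is selected, use $o_B$. Otherwise sample from the distribution obtained from $\kappa_i(B)$ by removing mass $\eta$ from $o_B$ and renormalizing. This takes finitely many successive biased coins, which we attach to the selected enumeration by further new symbols of arity $i$. The combined outcome has distribution $\kappa_i(B)$, independently for different $X$.

The symbols of $\mbbL$ of arity $i$, and finally those of $\sigma$, are deterministic quantifier-free functions of earlier symbols. Taking one LBN for each phase completes the proof.
\end{proof}

\section{The connectives that guarantee convergence}

Let $\Gamma$ be a set of Boolean functions. A \emph{$\Gamma$-MLN} is a quantifier-free MLN in which each soft constraint is equivalent to a literal or to a formula $\psi(\alpha_1, \ldots, \alpha_r)$, where $\psi \in \Gamma$ and each $\alpha_i$ is an atomic formula or a truth constant. Vacuous variables are allowed, as in $P(x) \wedge y = y$.

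\begin{theor}\label{dichotomy}
The following are equivalent.
\begin{enumerate}
\item Every function in $\Gamma$ is supermodular.
\item Every $\Gamma$-MLN, over every language, obeys the convergence law.
\item For every $\Gamma$-MLN $\mbbM$ over two unary symbols $P$ and $Q$, with at most two variables in each soft constraint, $\mbbP_n^\mbbM(P(1))$ converges.
\end{enumerate}
\end{theor}

That a repulsive constraint can destroy the convergence law is known from \cite[Theorem~3.5]{TK1}. We give a direct example in which a ground atom oscillates too.

\begin{proof}
Substituting constants and identifying arguments preserve supermodularity. So (1) implies (2) and (3) by Theorem~\ref{convergence}.

Suppose that $\psi \in \Gamma$ is not supermodular. By telescoping, supermodularity already fails for two inputs that differ in exactly two coordinates. Fixing the other coordinates gives a Boolean function
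\[
\chi(s,t) = c_0 + c_1 s + c_2 t - c_3 st \quad \text{with } c_3 > 0.
\]
Let $p$ and $q$ be the numbers of elements that satisfy $P$ and $Q$. The number of pairs satisfying $\chi(P(x), Q(y))$ is $c_0n^2 + c_1np + c_2nq - c_3pq$. Similar formulas hold for $\chi(P(x), P(y))$ and $\chi(Q(x), Q(y))$. Up to terms that depend only on $n$, literals with one vacuous variable contribute arbitrary real multiples of $np$ and $nq$. Hence some $\Gamma$-MLN $\mbbM$ gives each world a probability proportional to the weight
\[
2^{-(6p + 3q - 2n)^2 - pq}.
\]
The worlds with $q = 0$ and those with $p = 0$ have total weights
\[
Z_1 = \sum_{m=0}^n \binom{n}{m} 2^{-4(3m-n)^2} \quad \text{and} \quad Z_2 = \sum_{m=0}^n \binom{n}{m} 2^{-(3m-n)^2},
\]
where $m = p$ and $m = n - q$, respectively. Both are at least $2^{hn - o(n)}$, where $h$ is the binary entropy of $1/3$.

For large $n$, the worlds with $|6p + 3q - 2n| > n^{2/3}$ or $pq > 2n$ have total weight at most $1$. Consider any other world with $p, q \geq 1$. It has $\max(p,q) \geq n/5$ and $\min(p,q) \leq 10$, so $p = n/3 + o(n)$ or $q = 2n/3 + o(n)$. There are at most $2^{hn + o(n)}$ such worlds, each of weight at most $2^{-n/5}$. It follows that
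\[
\mbbP_n^\mbbM(\exists x P(x)) = \frac{Z_1}{Z_1 + Z_2} + o(1), \qquad \mbbP_n^\mbbM(P(1)) = \frac{Z_1}{3(Z_1 + Z_2)} + o(1).
\]
If $3 \nmid n$, then $(3m-n)^2 \geq 1$ for all $m$, so $Z_2 \geq 8Z_1$. If $3 \mid n$, then $\binom{n}{n/3 + d} \leq 2^{|d|}\binom{n}{n/3}$, so
\[
Z_2 \leq \binom{n}{n/3} \sum_{d \in \mathbb{Z}} 2^{|d| - 9d^2} \leq 2\binom{n}{n/3} \leq 2Z_1.
\]
Thus neither probability converges, and both (2) and (3) fail.
\end{proof}

\section{Conclusion}

On large domains, the cyclic dependencies of an attractive quantifier-free MLN resolve into an acyclic process with finitely many phases and hidden relations. Such MLNs therefore have the convergence and transfer properties known from directed models, without any rescaling of the weights. No larger set of connectives gives the same guarantee, in the sense of Theorem~\ref{dichotomy}.

Several questions remain. Our $\delta$ depends on the weights, and we have not estimated it near the boundaries of the cells in Theorem~\ref{weights}. The computation of $\mbbL$ is independent of $n$, but may be very expensive in the size of $\mbbM$. Finally, we do not know whether Theorem~\ref{structure} holds under the weaker assumption that every $\mbbP_n^\mbbM$ is log-supermodular.

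\appendix

\section{Auxiliary results}

\begin{lem}[Four functions theorem \cite{AD}]\label{four}
Let $V$ be finite. Suppose that $g_1, \ldots, g_4 : \{0,1\}^V \to [0, \infty)$ satisfy $g_1(x)g_2(y) \leq g_3(x \vee y)g_4(x \wedge y)$ for all $x, y$. Then $(\sum g_1)(\sum g_2) \leq (\sum g_3)(\sum g_4)$.
\end{lem}

In particular, summing a log-supermodular function over some of its coordinates gives a log-supermodular function. We also use that the maximizers of a nonzero log-supermodular function are closed under $\wedge$ and $\vee$, which is immediate from the definition.

\begin{lem}[Finner's inequality \cite{Fin}]\label{finner}
Let $\xi = (\xi_i)_{i \in I}$ range over a finite product of finite sets. Let $I_1, \ldots, I_t \subseteq I$ cover each $i \in I$ exactly $\Delta \geq 1$ times, and let $g_l$ be a nonnegative function of $\xi|I_l$. Then
\[
\sum_\xi \prod_{l=1}^t g_l(\xi|I_l)^{1/\Delta} \leq \prod_{l=1}^t \Big(\sum_\zeta g_l(\zeta)\Big)^{1/\Delta},
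\]
where $\zeta$ ranges over the assignments to the coordinates in $I_l$.
\end{lem}

\begin{lem}[Hoeffding's inequality \cite{Hoe}]\label{hoeffding}
The average of $t$ independent $[0,1]$-valued random variables is smaller than its mean by at least $\varepsilon > 0$ with probability at most $e^{-2\varepsilon^2 t}$.
\end{lem}

The last fact goes back to Birkhoff \cite{Bir}.

\begin{lem}\label{birkhoff}
Let $V$ be finite, and let $L \subseteq \{0,1\}^V$ be nonempty and closed under $\wedge$ and $\vee$. Suppose that $x$ satisfies every implication $u \to v$, with $u \in V \cup \{\top\}$ and $v \in V \cup \{\bot\}$, that holds throughout $L$. Then $x \in L$.
\end{lem}

\begin{proof}
Let $u \in V \cup \{\top\}$ be true in $x$. Some member of $L$ makes $u$ true, since otherwise $u \to \bot$ would hold in $L$. Let $x_u$ be the least such member. If $v$ is true in $x_u$, then $u \to v$ holds in $L$. Hence $x_u \leq x$, and $x$ is the join of all the $x_u$.
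\end{proof}

\section{Proof of Theorem~\ref{structure}}\label{main proof}

\subsection{The inductive statement}

A \emph{rule} is an implication whose left side is $\top$ or $P(\bar{x})$ and whose right side is $\bot$ or $Q(\bar{y})$. Neither $\bar{x}$ nor $\bar{y}$ has repetitions, but they may overlap. Rules are identified up to renaming of variables. An \emph{instance} assigns distinct elements to the distinct variables of the rule.

A rule is \emph{nested} if all variables of one side occur on the other side, and \emph{crossing} otherwise. A configuration on $D$ is a \emph{model} of a set $\mcT$ of rules if it satisfies all their instances on $D$. Models are preserved by $\wedge$, $\vee$, restrictions and permutations. A configuration is \emph{homogeneous} if atoms with the same symbol have the same truth value.

Fix an integer $K \geq 1$. For a configuration $A$ on $[n]$, where $n \geq K$, let $v_\mcT(A)$ be the proportion of $K$-sets $S \subseteq [n]$ with $A|S \not\models \mcT$. For a rule with at most $K$ variables, a uniformly random instance can be drawn by first drawing a $K$-set. A $K$-set contains at most $K!$ instances. Therefore:
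\begin{equation}\label{density}
\parbox{0.82\textwidth}{If a set of instances of such a rule has density $d$, then the proportion of $K$-sets that contain one of them is between $d$ and $K!\,d$.}
\end{equation}

\begin{defin}
Let $0 \leq j \leq K/2$. A \emph{system of level $j$} consists of
\begin{itemize}
\item a signature $\tau$ with arities at most $j$;
\item a set $\mcT$ of rules which has a model on $[K]$;
\item for $1 \leq i \leq j$, a permutation invariant real function $f_i$ of configurations on $[i]$, which is supermodular on the models of the nested rules of $\mcT$.
\end{itemize}
Put $H(A) := \sum_{1 \leq |X| \leq j} f_{|X|}(A|X)$. Nonnegative functions $W_n$ of configurations on $[n]$ \emph{fit} the system if there is $\delta > 0$ such that, for all large $n$,
\begin{align}
W_n(A) &\leq (1 + e^{-\delta n}) \exp\big(H(A) - \delta n^{j+1} v_\mcT(A)\big) && \text{for all } A, \label{upper} \\
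W_n(A) &\geq (1 - e^{-\delta n}) \exp\big(H(A)\big) && \text{for all } A \models \mcT. \label{lower}
\end{align}
\end{defin}

The $W_n$ themselves need not be log-supermodular.

\begin{prop}\label{induction}
Suppose that $(W_n)$ fits a system of level $j$. Then there is a local model, whose signature contains $\tau$ and has arities at most $j$, with the following properties.
\begin{enumerate}
\item[(i)] Its marginal on $\tau$ is concentrated on models of $\mcT$, and is exponentially close to the distribution proportional to $W_n$.
\item[(ii)] Its phases are equally likely, and every $\kappa_i(B)$ has a least outcome of positive probability.
\end{enumerate}
\end{prop}

To obtain Theorem~\ref{structure}, let $j \geq 1$ bound the arities in $\sigma$ and the numbers of variables of the soft constraints. Take $K = 2j$ and $\tau = \hat{\sigma}$. Let $\mcT$ consist of the nested rules which express that the symmetric symbols are symmetric. Use the potentials of $\mbbM$ and $W_n = \mu_n^\mbbM$, all extended by $0$ to configurations that violate $\mcT$. By \eqref{potentials}, $(W_n)$ fits this system.

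We prove the proposition by induction on $j$, with $K$ fixed. If $j = 0$, then the set of configurations does not depend on $n$, $H = 0$, and $v_\mcT(A) = 1$ whenever $A \not\models \mcT$. So the uniform distribution on the models of $\mcT$ is as required. From now on $j \geq 1$.

\subsection{Choosing the hidden symbols}

Call the symbols of arity $j$, and their atoms, \emph{top}. Let $\mcC$ be the set of crossing rules in $\mcT$ that contain a top symbol. Consider a rule $\rho \in \mcC$, say $P(\bar{x}) \to Q(\bar{y})$, and let $\bar{z}$ list the variables common to both sides. Then $|\bar{z}| < j$. Introduce new symbols $U_\rho$ and $V_\rho$ of arity $|\bar{z}|$, and three nested rules
\begin{equation}\label{three}
P(\bar{x}) \to U_\rho(\bar{z}), \qquad U_\rho(\bar{z}) \to V_\rho(\bar{z}), \qquad V_\rho(\bar{z}) \to Q(\bar{y}).
\end{equation}
Together they imply $\rho$.

For $\mcJ \subseteq \mcC$, let $\tau_\mcJ$ be $\tau$ together with the new symbols for $\rho \in \mcJ$, and let $\tau'_\mcJ$ be $\tau_\mcJ$ without the top symbols. Let $\mcT_\mcJ$ consist of $\mcT \setminus \mcC$ and the rules \eqref{three} for $\rho \in \mcJ$. So the rules in $\mcC \setminus \mcJ$ are dropped. An \emph{extension} of a $\tau'_\mcJ$-configuration is obtained by giving values to the top atoms on the same domain.

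For configurations on $[K]$, define
\[
h(C) := \sum_{X \subseteq [K],\ |X| = j} f_j(C|X), \qquad F_\mcJ(B) := \sum_{\substack{C \text{ extends } B \\ C \models \mcT_\mcJ}} e^{h(C)}.
\]
Here $f_j$ ignores the new symbols. Since $\mcT_\mcJ$ contains the nested rules of $\mcT$, the function $h$ is supermodular on its models. By Lemma~\ref{four}, $F_\mcJ$ is log-supermodular. It is also permutation invariant.

Let $Z(\mcJ) := \max F_\mcJ$ and $Z := Z(\mcC)$. The least model of $\mcT$ on $[K]$ is permutation invariant, hence homogeneous. Giving each $U_\rho$ and $V_\rho$ the truth value of the left side of $\rho$ turns it into a model of $\mcT_\mcC$. Thus $Z > 0$. Forgetting new symbols shows that $Z(\mcJ) \geq Z$ for every $\mcJ$.

\emph{From now on, $\mcJ$ is a set with $Z(\mcJ) = Z$ that is minimal under inclusion.}

\begin{lem}\label{no split}
If $F_\mcJ(B) = Z$ and $\rho \in \mcJ$, then $U_\rho$ and $V_\rho$ agree on all tuples in $B$.
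\end{lem}

\begin{proof}
Let $\rho$ be $P(\bar{x}) \to Q(\bar{y})$. As $F_\mcJ(B) > 0$, we have $U_\rho \leq V_\rho$ in $B$. Suppose that the inequality is strict somewhere.

Consider the images of $B$ under all $K!$ permutations, counted with multiplicity. The number of images in which an atom is true depends only on its symbol. Let $t$ be this number for $V_\rho$; it is smaller for $U_\rho$. Let $B_0$ make an atom true if and only if it is true in at least $t$ images. Then $B_0$ is a join of meets of maximizers of $F_\mcJ$, so $F_\mcJ(B_0) = Z$.

In $B_0$ the symbol $U_\rho$ is false everywhere and $V_\rho$ is true everywhere. So in every extension $C_0 \models \mcT_\mcJ$ of $B_0$, the symbol $P$ is false everywhere and $Q$ is true everywhere.

Let $\mcJ_1 := \mcJ \setminus \{\rho\}$ and let $B_1$ maximize $F_{\mcJ_1}$. Let $B^\vee$ be the join of $B_0$ and $B_1$ on their common symbols, with $U_\rho$ and $V_\rho$ true everywhere. Let $B^\wedge$ be their meet on the common symbols, with $U_\rho$ and $V_\rho$ false everywhere.

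Take $C_0$ as above and an extension $C_1 \models \mcT_{\mcJ_1}$ of $B_1$. Their join and meet, on the common symbols, are models of $\mcT_{\mcJ_1}$. In the join $Q$ is true everywhere, and in the meet $P$ is false everywhere. They therefore give extensions of $B^\vee$ and $B^\wedge$ that are models of $\mcT_\mcJ$. By supermodularity of $h$ and Lemma~\ref{four}, applied to the assignments to the top atoms,
\[
Z \cdot Z(\mcJ_1) = F_\mcJ(B_0)F_{\mcJ_1}(B_1) \leq F_\mcJ(B^\vee)F_\mcJ(B^\wedge) \leq Z^2.
\]
So $Z(\mcJ_1) = Z$, which contradicts the minimality of $\mcJ$.
\end{proof}

\subsection{The system of the next level}

We now put the dropped rules back. Let $\tau' := \tau'_\mcJ$ and $\mcT^* := \mcT_\mcJ \cup \mcT$. Define $F^*$ like $F_\mcJ$, with $\mcT^*$ in place of $\mcT_\mcJ$. Then $F^*$ is log-supermodular and permutation invariant, and $F^* \leq F_\mcJ \leq Z$.

Every model of $\mcT_\mcC$ satisfies $\mcT^*$. So $F^*$ takes the value $Z$ at the $\tau'$-part of a maximizer of $F_\mcC$. It follows that
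\[
L := \{B : F^*(B) = Z\}
\]
is nonempty and closed under $\wedge$, $\vee$ and permutations. For $B \in L$ we have $F^*(B) = F_\mcJ(B)$, so
\begin{equation}\label{automatic}
\text{every extension of a member of $L$ that satisfies $\mcT_\mcJ$ also satisfies $\mcT$.}
\end{equation}

Let $\mcT'$ be the set of all $\tau'$-rules that hold throughout $L$. By Lemma~\ref{birkhoff} and permutation invariance, $L$ is exactly the set of models of $\mcT'$ on $[K]$. The set $\mcT'$ contains every rule of $\mcT^*$ without top symbols. By Lemma~\ref{no split} it also contains $V_\rho(\bar{z}) \to U_\rho(\bar{z})$ for each $\rho \in \mcJ$.

There are no top atoms on sets with fewer than $j$ elements. Hence $\tau'$, $\mcT'$ and $f_1, \ldots, f_{j-1}$ form a system of level $j - 1$. Write $H'$ for its function $H$.

We fix some constants. Let $M$ be the maximum, over $\tau'$-configurations $B$ on $[K]$, of the sum of $e^{h(C)}$ over all extensions $C$ of $B$. Choose $\theta, \Lambda > 0$ such that
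\begin{equation}\label{gap}
F^*(B) + Me^{-\Lambda} \leq Ze^{-2\theta} \quad \text{for all } B \notin L.
\end{equation}
With $\delta$ from \eqref{upper} and \eqref{lower}, put
\[
c_0 := 1 + 4|\mcJ|K!, \quad c_1 := \min_C \frac{e^{h(C)}}{Z}, \quad \varepsilon := \min\Big\{\frac{c_1}{2K!}, \frac{\theta}{c_0\Lambda}\Big\}, \quad \gamma := \frac{\delta\varepsilon}{c_0}.
\]
Note that $0 < \varepsilon < c_1 \leq 1$. Each $j$-subset of $[n]$ lies in exactly $\Delta := \binom{n-j}{K-j}$ of the $K$-subsets. Let
\[
N := \binom{n}{K}\Big/\Delta = \binom{n}{j}\Big/\binom{K}{j}.
\]
Then $N \leq n^j$, and $N/n^j$ tends to a positive limit.

Next we read off values for the new symbols from a $\tau$-configuration $A$ on $[n]$. Let $\rho \in \mcJ$ be $P(\bar{x}) \to Q(\bar{y})$, with common variables $\bar{z}$, and let $\bar{c}$ be a tuple of $|\bar{z}|$ distinct elements. An instance of $\rho$, of one of its sides, or of a rule in \eqref{three} is \emph{over $\bar{c}$} if it assigns $\bar{c}$ to $\bar{z}$.

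Let $p(\bar{c})$ be the proportion of true atoms among the instances of $P(\bar{x})$ over $\bar{c}$. Let $q(\bar{c})$ be the proportion of false atoms among the instances of $Q(\bar{y})$ over $\bar{c}$. Set
\begin{equation}\label{decode}
\big(U_\rho(\bar{c}), V_\rho(\bar{c})\big) :=
\begin{cases}
(1,1) & \text{if } p(\bar{c}) \geq \varepsilon, \\
(0,0) & \text{if } p(\bar{c}) < \varepsilon \leq q(\bar{c}), \\
(0,1) & \text{if } p(\bar{c}) < \varepsilon \text{ and } q(\bar{c}) < \varepsilon.
\end{cases}
\end{equation}
In the last case we call $\bar{c}$ \emph{split} for $\rho$. Let $A^+$ be the resulting $\tau_\mcJ$-configuration and $\pi(A)$ its $\tau'$-part. Define
\[
W'_n(B) := Z^{-N} \sum_{A :\ \pi(A) = B} W_n(A).
\]
We will show that $(W'_n)$ fits the system of level $j - 1$.

\subsection{The upper bound}

\begin{lem}\label{upper lemma}
There is $\delta' > 0$ such that, for all large $n$ and all $B$,
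\[
W'_n(B) \leq (1 + e^{-\delta' n}) \exp\big(H'(B) - \delta' n^j v_{\mcT'}(B)\big).
\]
\end{lem}

\begin{proof}
Fix $B$ and let $v' := v_{\mcT'}(B)$. Consider $A$ with $\pi(A) = B$, and let $v := v_\mcT(A)$. We first count the violations of \eqref{three} in $A^+$ for a given $\rho \in \mcJ$. The middle rule is never violated.

In the first case of \eqref{decode}, only the third rule can fail over $\bar{c}$, and it fails for a proportion $q(\bar{c})$ of its instances over $\bar{c}$. A fixed instance of $Q(\bar{y})$ over $\bar{c}$ shares an element outside $\bar{c}$ with only a proportion $O(1/n)$ of the instances of $P(\bar{x})$ over $\bar{c}$. With each of the others it forms an instance of $\rho$. As $p(\bar{c}) \geq \varepsilon$, at least a proportion $\varepsilon q(\bar{c})/2$ of the instances of $\rho$ over $\bar{c}$ fail in $A$, if $n$ is large.

The second case is symmetric, with the first rule and with $p$ and $q$ interchanged. Average over $\bar{c}$ and apply \eqref{density} to $\rho$. For each of the two outer rules, the violated instances over tuples that are not split have density at most $2v/\varepsilon$.

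Over a split tuple, each outer rule fails for a proportion less than $\varepsilon$ of the instances. The split tuples have density at most $v'$, by \eqref{density} applied to the rule $V_\rho(\bar{z}) \to U_\rho(\bar{z})$ of $\mcT'$. So for each outer rule, the violated instances over split tuples have density at most $\varepsilon v'$.

By \eqref{density}, the $K$-sets $S$ with $A^+|S \not\models \mcT^*$ are thus covered by two families.
\begin{itemize}
\item The sets containing a violation of $\mcT$, or a violation of \eqref{three} over a tuple that is not split. Their proportion is at most $c_0v/\varepsilon$.
\item The sets containing a violation of \eqref{three} over a split tuple. Their proportion is at most $c_0\varepsilon v'$, and all of them have $B|S \not\models \mcT'$.
\end{itemize}
Let $t_S := \gamma n$ if $B|S \models \mcT'$, and $t_S := \Lambda$ otherwise. These numbers depend only on $B$. Let $b(C) := 0$ if $C \models \mcT^*$, and $b(C) := 1$ otherwise. Once $\gamma n \geq \Lambda$, we get
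\begin{equation}\label{penalty}
\frac{1}{\Delta} \sum_S t_S\, b(A^+|S) \leq N\Big(\gamma n \frac{c_0v}{\varepsilon} + \Lambda c_0\varepsilon v'\Big) \leq \delta n^{j+1}v + \theta Nv'.
\end{equation}

For an extension $C$ of $B|S$, put $g_S(C) := \exp(h(C) - t_S b(C))$. Since $H(A) = H'(B) + \Delta^{-1}\sum_S h(A|S)$, the inequalities \eqref{upper} and \eqref{penalty} give
\[
W_n(A) \leq (1 + e^{-\delta n})\, e^{H'(B) + \theta Nv'} \prod_S g_S(A^+|S)^{1/\Delta}.
\]
Different $A$ with $\pi(A) = B$ give different extensions $A^+$ of $B$. We may therefore bound the sum over these $A$ by the sum over all extensions of $B$. Apply Lemma~\ref{finner} with one coordinate for each $j$-set $X$, namely the assignment to the atoms with support $X$. This yields
\[
W'_n(B) \leq (1 + e^{-\delta n})\, e^{H'(B) + \theta Nv'} \prod_S \Big(\frac{1}{Z}\sum_C g_S(C)\Big)^{1/\Delta}.
\]
Now $\sum_C g_S(C) \leq F^*(B|S) + Me^{-t_S}$. The right side equals $Z + Me^{-\gamma n}$ if $B|S \models \mcT'$. Otherwise it is at most $Ze^{-2\theta}$, by \eqref{gap}. Hence
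\[
W'_n(B) \leq (1 + e^{-\delta n})\big(1 + Me^{-\gamma n}/Z\big)^N \exp\big(H'(B) - \theta Nv'\big).
\]
The lemma follows because $N$ has order $n^j$.
\end{proof}

\subsection{The lower bound}

For a $\tau'$-configuration $B$ on a $j$-set, let $G(B)$ be the sum of $e^{f_j(C)}$ over its extensions $C \models \mcT_\mcJ$. If $G(B) > 0$, let $\kappa_j(B)$ choose such an extension $C$ with probability $e^{f_j(C)}/G(B)$. If $G(B) = 0$, let it make all top atoms false. The map $\kappa_j$ commutes with permutations. Each $\kappa_j(B)$ has a least outcome, since models are closed under $\wedge$.

Every rule of $\mcT_\mcJ$ that contains a top symbol is nested. So each of its instances lies inside the support of a top atom. For $B \in L$, this means that an extension satisfies $\mcT_\mcJ$ if and only if its restrictions to all $j$-sets do. Consequently,
\begin{equation}\label{factor}
Z = F_\mcJ(B) = \prod_{X \subseteq [K],\ |X| = j} G(B|X) \quad \text{for } B \in L.
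\end{equation}

Now let $B$ be a model of $\mcT'$ on $[n]$. Extend it by applying $\kappa_j$ independently on all $j$-sets, and let $\nu_B$ be the distribution of the $\tau$-part $A$ of the result. The extension always satisfies $\mcT_\mcJ$, so $A \models \mcT$ by \eqref{automatic}. Multiplying \eqref{factor} over all $K$-subsets of $[n]$ gives $\prod_X G(B|X) = Z^N$. Therefore
\begin{equation}\label{exact}
e^{H(A)} = e^{H'(B)} Z^N \nu_B(A) \quad \text{whenever } \nu_B(A) > 0.
\end{equation}

\begin{lem}\label{recover}
The probability $\nu_B(\{A : \pi(A) \neq B\})$ is exponentially small, uniformly over the models $B$ of $\mcT'$ on $[n]$.
\end{lem}

\begin{proof}
Fix $\rho \in \mcJ$, say $P(\bar{x}) \to Q(\bar{y})$, and a tuple $\bar{c}$. In $B$ we have $U_\rho(\bar{c}) = V_\rho(\bar{c})$.

Suppose first that both are true, and let $S$ be a $K$-set containing $\rng(\bar{c})$. We claim that some extension of $B|S$ satisfying $\mcT_\mcJ$ makes some instance of $P(\bar{x})$ over $\bar{c}$ true. Otherwise we could make $U_\rho(\bar{c})$ false without losing any extension that satisfies $\mcT_\mcJ$, because $U_\rho$ occurs only in the first two rules of \eqref{three}. The result would be a maximizer of $F_\mcJ$ that contradicts Lemma~\ref{no split}.

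By \eqref{factor}, the extension in the claim has probability at least $c_1$. A uniformly random instance of $P(\bar{x})$ over $\bar{c}$ can be drawn by first drawing $S$, and then one of at most $K!$ instances inside $S$. So the mean of $p(\bar{c})$ is at least $c_1/K! \geq 2\varepsilon$.

If $P$ is not top, then $p(\bar{c})$ is determined by $B$ and equals its mean. If $P$ is top, then $p(\bar{c})$ is an average of independent $[0,1]$-valued variables, one for each $j$-set containing $\rng(\bar{c})$. There are at least $n - j$ such sets, since $|\bar{c}| < j$. By Lemma~\ref{hoeffding}, \eqref{decode} returns $(1,1)$ except with probability at most $e^{-2\varepsilon^2(n-j)}$.

Suppose next that $U_\rho(\bar{c})$ and $V_\rho(\bar{c})$ are false. Then $p(\bar{c}) = 0$ by the first rule of \eqref{three}. For each $S$ as above, some extension of $B|S$ satisfying $\mcT_\mcJ$ makes some instance of $Q(\bar{y})$ over $\bar{c}$ false. Otherwise we could make $V_\rho(\bar{c})$ true and again contradict Lemma~\ref{no split}. As before, $q(\bar{c}) \geq \varepsilon$ except with probability at most $e^{-2\varepsilon^2(n-j)}$, and then \eqref{decode} returns $(0,0)$.

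A union bound over the at most $|\mcJ|n^{j-1}$ pairs $(\rho, \bar{c})$ finishes the proof.
\end{proof}

\subsection{Completing the induction}

Let $B \models \mcT'$. By \eqref{lower} and \eqref{exact},
\begin{equation}\label{pointwise}
Z^{-N}W_n(A) \geq (1 - e^{-\delta n})\, e^{H'(B)} \nu_B(A) \quad \text{for all } A.
\end{equation}
Sum this over the $A$ with $\pi(A) = B$. By Lemma~\ref{recover}, after decreasing $\delta'$ we have $W'_n(B) \geq (1 - e^{-\delta' n})e^{H'(B)}$ for all large $n$. Together with Lemma~\ref{upper lemma}, this shows that $(W'_n)$ fits the system of level $j - 1$.

Let $\mbbP_n$ and $\mbbP'_n$ be the distributions proportional to $W_n$ and $W'_n$. Thus $\mbbP'_n$ is the image of $\mbbP_n$ under $\pi$. If $\pi(A) = B \models \mcT'$, then \eqref{pointwise} and Lemma~\ref{upper lemma} give
\[
\mbbP_n(A \mid \pi = B) \geq \frac{1 - e^{-\delta n}}{1 + e^{-\delta' n}}\, \nu_B(A).
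\]
By Lemma~\ref{recover}, $\mbbP_n(\cdot \mid \pi = B)$ is therefore exponentially close to $\nu_B$, uniformly over $B \models \mcT'$.

The induction hypothesis gives a local model $\mbbL'$ with arities less than $j$. Its marginal $\mbbQ'_n$ on $\tau'$ is concentrated on models of $\mcT'$ and is exponentially close to $\mbbP'_n$. Form $\mbbL$ by adding the top symbols and a last round that uses $\kappa_j$, ignoring the symbols outside $\tau'$. Then $\mbbL$ satisfies (ii).

The marginal of $\mbbL$ on $\tau$ is $\mbbQ_n = \sum_B \mbbQ'_n(B)\nu_B$, which is concentrated on models of $\mcT$. Finally,
\[
\dtv(\mbbP_n, \mbbQ_n) \leq \dtv(\mbbP'_n, \mbbQ'_n) + \max_{B \models \mcT'} \dtv\big(\mbbP_n(\cdot \mid \pi = B), \nu_B\big),
\]
and both terms are exponentially small. So (i) holds. This proves Proposition~\ref{induction}, and with it Theorem~\ref{structure}. \hfill $\square$

\begin{thebibliography}{99}

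\bibitem{AD} R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 183--185.

\bibitem{Bir} G. Birkhoff, Rings of sets, \emph{Duke Math. J.} 3 (1937), 443--454.

\bibitem{CCJK} D. Cohen, M. Cooper, P. Jeavons and A. Krokhin, Supermodular functions and the complexity of Max CSP, \emph{Discrete Appl. Math.} 149 (2005), 53--72.

\bibitem{CM} F. G. Cozman and D. D. Mau\'a, The finite model theory of Bayesian network specifications: descriptive complexity and zero/one laws, \emph{Internat. J. Approx. Reason.} 110 (2019), 107--126.

\bibitem{Cre} N. Creignou, A dichotomy theorem for maximum generalized satisfiability problems, \emph{J. Comput. System Sci.} 51 (1995), 511--522.

\bibitem{Fag} R. Fagin, Probabilities on finite models, \emph{J. Symbolic Logic} 41 (1976), 50--58.

\bibitem{Fin} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20 (1992), 1893--1901.

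\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, \emph{Comm. Math. Phys.} 22 (1971), 89--103.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Jae} M. Jaeger, Convergence results for relational Bayesian networks, \emph{Proc. LICS}, 1998.

\bibitem{JS} M. Jaeger and O. Schulte, A complete characterization of projectivity for statistical relational models, \emph{Proc. IJCAI}, 2020.

\bibitem{Kahn} J. Kahn, An entropy approach to the hard-core model on bipartite graphs, \emph{Combin. Probab. Comput.} 10 (2001), 219--237.

\bibitem{Kop20} V. Koponen, Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination, \emph{Theoret. Comput. Sci.} 848 (2020), 1--27.

\bibitem{Kop} V. Koponen, Domain size asymptotics for Markov logic networks, arXiv:2509.04192, version of October 2026.

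\bibitem{MS} S. Malhotra and L. Serafini, On projectivity in Markov logic networks, \emph{Proc. ECML PKDD}, 2022.

\bibitem{Mittal} H. Mittal, A. Bhardwaj, V. Gogate and P. Singla, Domain-size aware Markov logic networks, \emph{Proc. AISTATS}, 2019.

\bibitem{Poole} D. Poole, D. Buchman, S. M. Kazemi, K. Kersting and S. Natarajan, Population size extrapolation in relational probabilistic modelling, \emph{Proc. Scalable Uncertainty Management}, 2014.

\bibitem{RD} M. Richardson and P. Domingos, Markov logic networks, \emph{Machine Learning} 62 (2006), 107--136.

\bibitem{TCK} B. Taskar, V. Chatalbashev and D. Koller, Learning associative Markov networks, \emph{Proc. ICML}, 2004.

\bibitem{TK1} Y. Tousinejad and V. Koponen, Random coloured digraphs defined by a Markov logic network, arXiv:2606.23715.

\bibitem{TK2} Y. Tousinejad and V. Koponen, Exponential random graph models with soft clique constraints, arXiv:2608.30869.

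\bibitem{Wei} F. Weitk\"amper, An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions, \emph{Theory Pract. Log. Program.} 21 (2021), 802--817.

\end{thebibliography}

\end{document}
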